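# Bias from the importance correction in Bayesian leave-one-out cross-validation for large data

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out cross-validation (LOO-CV) is scaled to large data by drawing from a posterior approximation and multiplying the usual importance ratios by a factor that corrects for the approximation. We ask whether this factor improves the estimate. For Gaussian mean-field approximations in regular models, we derive the exact asymptotic bias of the estimated total at every number of draws. If the model is well specified and the posterior is correlated, the correction strictly increases the bias at every number of draws above one, also after truncation or tempering. We then show, for arbitrary models, that a widely dispersed correction makes every explicit weighting rule, including Pareto smoothing, stop responding to the left-out observation. In high-dimensional regression, the corrected estimator then prefers a pure-noise model to the true one, with a limiting probability that tends to one as the number of draws increases. Without the correction, two draws are enough to reject that model.

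## 1. Introduction

Bayesian models are commonly compared by their leave-one-out predictive performance,

$$
\mathrm{elpd}_{\rm loo}=\sum_{i=1}^n\log p(y_i\mid y_{-i}).
$$

In a well-specified regular model with $d$ parameters, this total is asymptotically the maximized log likelihood minus $d$ (compare Stone, 1977; Watanabe, 2010). The penalty $d$ is what protects against overfitting. An approximation used to compare similar models therefore needs an error that is small relative to $d$.

### 1.1 Importance sampling from a posterior approximation

Gelfand (1996) estimates $p(y_i\mid y_{-i})$ by giving posterior draws the ratios $1/p(y_i\mid\theta_s)$. Magnusson et al. (2019) take the draws $\theta_1,\dots,\theta_S$ from an approximation $q$ and use the two-factor ratios

$$
r_{is}=\frac1{p(y_i\mid\theta_s)}\cdot\frac{p(\theta_s\mid y)}{q(\theta_s)}. \tag{1}
$$

We call the second factor the *correction*. In practice the ratios are stabilized by truncation (Ionides, 2008) or by Pareto smoothed importance sampling (PSIS; Vehtari et al., 2024), and the sum over $i$ is subsampled.

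Magnusson et al. (2019, 2020) prove consistency of the estimated average for fixed $S$. This means that the error of the total is $o_P(n)$, which leaves open whether any of the penalty is recovered. For exact posterior draws and raw ratios, Jensen's inequality shows that the bias is upward, and Vehtari and Bockting (2026) use this in their diagnostics. With the correction, the estimate is a ratio of two random averages, and that argument gives no sign.

General results on importance sampling bound the bias or find its leading term as $S\to\infty$, under moment conditions on the ratios (Agapiou et al., 2017; Deligiannidis et al., 2024). Raw weights are known to collapse in high dimension (Bengtsson et al., 2008), and about $\exp\mathrm{KL}(p\,\|\,q)$ draws are typically needed (Chatterjee and Diaconis, 2018). These results do not compare (1) with omitting the correction. Nor do they describe what stabilizing the product does to its first factor.

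### 1.2 Contributions and limitations

We make three contributions.

1. We give an exact formula for the asymptotic bias at finite $S$, valid also when the ratios have infinite variance. With raw weights the corrected estimator is optimistic, whether or not the model is well specified. In a well-specified model it is always more biased than the uncorrected estimator.
2. We show, without regularity or large-$n$ assumptions, that no explicit weighting rule preserves the first factor of (1) when the second is widely dispersed.
3. We show that this reverses model selection in linear regression, including when $d$ is proportional to $n$.

The first result concerns a correctly centred Gaussian approximation, and its bias comparison does not cover PSIS. The other two cover PSIS, but they hold $S$ fixed and involve a constant that we do not evaluate. Under general misspecification, the uncorrected estimator has a bias of its own that does not vanish as $S$ grows.

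## 2. The importance correction for large data sets

### 2.1 Weighting rules

Let $\theta_1,\dots,\theta_S$ be independent draws from $q$, with $S\ge2$. Write

$$
\ell_{is}=\log p(y_i\mid\theta_s),\qquad x_s=\log\frac{p(\theta_s\mid y)}{q(\theta_s)}.
$$

We assume that these are finite, and collect them in vectors $\ell_i,x\in\mathbb R^S$.

A *weighting rule* is a measurable map $u$ from $\mathbb R^S$ to the probability simplex. We require that it is unchanged when a constant is added to all arguments, and that it is continuously differentiable outside a closed null set. The *corrected* and *uncorrected* estimators are

$$
\hat e(u)=\sum_{i=1}^n\log\sum_{s=1}^S u_s(x-\ell_i)\,e^{\ell_{is}},
\qquad
\hat e_0=-\sum_{i=1}^n\log\Big(\frac1S\sum_{s=1}^Se^{-\ell_{is}}\Big).
$$

The *raw rule* is $u_s(x)=e^{x_s}/\sum_te^{x_t}$, and $\hat e_0$ is the raw estimator with $x$ replaced by $0$. The Hansen-Hurwitz and difference estimators of Magnusson et al. (2019, 2020) have $\hat e(u)$ as their mean given the data and the draws. We therefore study the full sum.

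**Definition 1.** A rule is *flattening* if it is Lipschitz and $0\le\partial_su_s\le u_s(1-u_s)$ almost everywhere, for every $s$.

The raw rule attains the upper bound. Tempering, $u_s\propto e^{\beta x_s}$ with $0\le\beta\le1$, is flattening. So is truncation at $\sqrt S$ times the average ratio, or at an order statistic. To see this, let $a\in[0,1]$ be the derivative of the log threshold in $x_s$. The log of the $s$th truncated ratio has derivative $1$ or $a$, and the log of the sum of the others has derivative in $[0,a]$. Hence $0\le\partial_s\operatorname{logit}u_s\le1$.

**Definition 2.** A rule is *explicit* if its graph is definable in the real field with exponentiation.

This includes every rule computed by a bounded number of arithmetic operations, exponentials, logarithms and comparisons. The rules above are explicit. So is PSIS: it sorts the ratios, fits a generalized Pareto distribution using a finite grid, substitutes fitted quantiles, and truncates. All of these rules are also *ordered*, meaning that a strictly largest ratio receives a largest weight.

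### 2.2 Asymptotic properties

Let $y_1,\dots,y_n$ be i.i.d. from a distribution that need not belong to the model. Write $\ell(y,\theta)=\log p(y\mid\theta)$, and let $\hat\theta$ be a maximum likelihood estimate. We use the following conditions.

* (i) The parameter space $\Theta\subset\mathbb R^d$ is bounded, open and convex. On its closure, $\ell(y,\cdot)$ is twice continuously differentiable, with gradient and Hessian bounded by $C(y)$, where $\mathbb E\,C(y)^2<\infty$.
* (ii) There is $\theta_0\in\Theta$ such that $\mathbb E[\ell(y,\theta)-\ell(y,\theta_0)]<0$ for all other $\theta\in\overline\Theta$. The matrix $H=-\mathbb E\nabla^2\ell(y,\theta_0)$ is positive definite.
* (iii) The prior density is bounded, and is continuous and positive at $\theta_0$.
* (iv) $q=N(\mu_n,\Sigma_n)$, where $\sqrt n(\mu_n-\hat\theta)\to0$ and $n\Sigma_n\to\Sigma\succ0$ in probability.
* (v) $\operatorname{tr}(H\Sigma)=d$ and $\Sigma\ne H^{-1}$.

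All draws lie in $\Theta$ with probability tending to one, and the estimators may be defined arbitrarily otherwise.

The mean-field limit is $\Sigma=\operatorname{diag}(H)^{-1}$ (Wang and Blei, 2019), which satisfies (v) unless $H$ is diagonal. The trace identity is known, and Odgers et al. (2026) use it to study predictive variances. It holds for the variational optimum in any Gaussian family closed under rescaling, because $t\operatorname{tr}(H\Sigma)-d\log t$ must then be stationary at $t=1$.

Choose $G$ with $G^\top HG=I$ and $G^{-1}\Sigma G^{-\top}=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Put

$$
B=G^\top\,\mathbb E[\nabla\ell(y,\theta_0)\nabla\ell(y,\theta_0)^\top]\,G,\qquad
\epsilon_j=1-\lambda_j,\qquad \tau^2=\sum_j\epsilon_j^2 .
$$

A well-specified model has $B=I$. Condition (v) says that $\sum_j\epsilon_j=0$ and $\tau>0$. For mean-field inference, $\tau^2=\sum_{j\ne k}H_{jk}^2/(H_{jj}H_{kk})$ is the sum of the squared posterior partial correlations.

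Finally, let $z_1,\dots,z_S$ be independent $N(0,I_d)$ vectors, and define

$$
h_{sj}=\sqrt{\lambda_j}\,z_{sj},\qquad T_s=\tfrac12\big(|z_s|^2-|h_s|^2\big)=\tfrac12\sum_j\epsilon_jz_{sj}^2. \tag{2}
$$

**Proposition 1.** *Assume (i)–(v), and fix $S$ and a weighting rule $u$. As $n\to\infty$, the error $\hat e(u)-\mathrm{elpd}_{\rm loo}$ converges in distribution to*

$$
\Delta(u)=\frac{d+\operatorname{tr}B}2-\frac12\sum_su_s|h_s|^2+\sum_{s,t}\Big(\frac12V_{st}-\partial_tu_s\Big)h_s^\top Bh_t. \tag{3}
$$

*Here $V=\operatorname{diag}(u)-uu^\top$, and $u$ and its derivatives are evaluated at $T=(T_1,\dots,T_S)$. The error of $\hat e_0$ converges to the variable $\Delta_0$ obtained by putting $u_s=1/S$ and $\partial_tu_s=V_{st}$.*

*Proof.* See the appendix. □

By asymptotic bias we mean the expectation of these limits. From (3),

$$
\mathbb E\Delta_0=\frac12\sum_jB_{jj}\Big(\epsilon_j+\frac{\lambda_j}S\Big). \tag{4}
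$$

When $B=I$ this equals $d/(2S)$, the value it would have if $q$ had the correct covariance. The errors of $q$ in different directions cancel in the total. The next result shows that reweighting disturbs this cancellation, and always in the same direction.

**Proposition 2.** *Assume (i)–(v), and let $S\ge2$ be arbitrary.*

*(a) For the raw rule and every $B$,*

$$
\mathbb E\Delta(u)=\sum_{s=1}^S\mathbb E\Big[u_s^2\Big(T_s+\tfrac12z_s^\top Bz_s\Big)\Big]>0 .
$$

*(b) If $B=cI$ with $c\ge1$, then every flattening rule satisfies*

$$
\mathbb E\Delta(u)>\mathbb E\Delta_0=\frac{cd}{2S}.
$$

*(c) If $B=I$ and $\max_j\lambda_j\le\Lambda$, then every flattening rule satisfies*

$$
\mathbb E\Delta(u)\ge d\Big(\frac12-C_\Lambda\frac{\sqrt{\log S}}{\tau}\Big),
$$

*where $C_\Lambda$ depends only on $\Lambda$.*

*Proof.* See the appendix. □

Part (b) covers well-specified models and constant overdispersion. In these models there is no number of draws beyond which the correction begins to reduce the bias. Part (c) shows that about half the penalty, or more, is lost as long as $\log S\ll\tau^2$. In the same setting, a direct calculation gives $\operatorname{Var}\Delta_0=2(S-\frac34)S^{-2}\sum_j\lambda_j^2\le2\Lambda d/S$. The uncorrected limit therefore also has the smaller mean squared error in this regime.

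### 2.3 Loss of the leave-one-out factor

The derivative term in (3) is the only term that comes from leaving an observation out. A rule must react to small changes in its arguments to produce it. A stabilizing rule must also absorb the variation in $x$, and it only sees the difference $x-\ell_i$. We now show that these two demands conflict. Define

$$
\omega_i=\max_s\ell_{is}-\min_s\ell_{is},\qquad Q(K)=\sup_a\ \mathbb P(a\le x_1\le a+K\mid y).
$$

**Proposition 3.** *For every $S$ and every explicit rule $u$, there is a constant $C$ with the following property. Take any model, data set, approximation $q$ and $K>0$. With probability at least $1-C\,Q(K)$ over the draws, all $i$ with $\omega_i\le K$ satisfy*

$$
\|u(x-\ell_i)-u(x)\|_1\le\frac{\omega_i}K
$$

*and*

$$
\Big|\log\sum_su_s(x-\ell_i)\,p(y_i\mid\theta_s)-\log\sum_su_s(x)\,p(y_i\mid\theta_s)\Big|\le\frac{\omega_i(e^{\omega_i}-1)}{2K}.
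$$

*Proof.* See the appendix. □

The second mixture uses the same weights for every observation, so it is an in-sample predictive density. For comparison, take exact posterior draws, raw weights and a small $\omega_i$. The in-sample and leave-one-out estimates then differ by approximately the variance of $\ell_{is}$ over $s$, which is at least $\omega_i^2/(2S)$. When $Q(K)$ is small for a large $K$, the corrected estimator retains a negligible fraction of this difference.

The proposition applies to singular and hierarchical models, and to non-Gaussian approximations. Its constant does not depend on $n$ or $d$.

### 2.4 Model selection

Let $y\sim N(0,I_n)$. The true model has no parameters, and its score is $L_0=\sum_i\log N(y_i\mid0,1)$. We compare it with the regression $y\sim N(X\theta,I_n)$, which has a flat prior and a fixed design of full column rank $d$. All $d$ covariates are irrelevant.

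Let $q=N(\hat\theta,\operatorname{diag}(X^\top X)^{-1})$, the exact mean-field optimum. Let $\lambda_j$ be the eigenvalues of $X^\top X$ after scaling it to unit diagonal, and define $\tau$ as before.

**Proposition 4.** *Fix $S\ge2$ and positive constants $\Lambda,\gamma,\rho$. Consider any sequence of designs with $d\to\infty$, $\max_j\lambda_j\le\Lambda$, $\tau^2/d\to\rho^2$, and all leverages at most $1-\gamma$.*

*(a) Exact LOO-CV and the uncorrected estimator select the true model:*

$$
\mathbb P(\mathrm{elpd}_{\rm loo}<L_0)\to1,\qquad \mathbb P(\hat e_0<L_0)\to1 .
$$

*(b) Every explicit rule satisfies $\hat e(u)-\mathrm{elpd}_{\rm loo}\ge d/2-O_P(\sqrt d)$.*

*(c) Every ordered explicit rule satisfies*

$$
\liminf\ \mathbb P\big(\hat e(u)>L_0\big)\ \ge\ \mathbb E\,\Phi\big(\rho M_S/\sqrt2\big),
$$

*where $\Phi$ is the standard normal distribution function and $M_S$ is the maximum of $S$ independent standard normal variables.*

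*Proof.* See the appendix. □

The bound in (c) exceeds $1/2$ and increases to $1$ with $S$. Two mechanisms lead to it. If a rule spreads its weight over several draws, it evaluates a mixture on the training data. If it concentrates its weight, it selects the draw with the largest correction, and that draw tends to fit the training data unusually well.

### 2.5 Computational complexity

Consider the setting of Proposition 2(c), and suppose that we want an asymptotic bias of at most $\alpha d$, where $\alpha<1/2$. Without the correction, $S=\lceil1/(2\alpha)\rceil$ draws suffice. With it, every flattening rule needs

$$
S\ge\exp\big\{(\tfrac12-\alpha)^2\tau^2/C_\Lambda^2\big\}.
$$

Each corrected draw is also more expensive, because $x_s$ involves the likelihood of all observations. With $m$ subsampled observations, direct computation takes $O(nS)$ likelihood evaluations with the correction and $O(n+mS)$ without it.

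## 3. Examples

We report no new simulations. We evaluate Proposition 4 for two designs and compare the results with published numbers.

### 3.1 Correlated covariates

Take $X=UR^{1/2}$, where $R$ is a correlation matrix and $U$ has orthonormal columns and rows of equal length. All leverages are then $d/n$. For $R_{jk}=r^{|j-k|}$ we have $\rho^2=2r^2/(1-r^2)$. With $r=0.6$ and $S=1000$, the limiting lower bound on the probability of choosing the noise model is about $0.99$.

If $R$ instead consists of $2\times2$ blocks with correlation $r>0$, then $\lambda_j=1\pm r$ and $\rho=r$. By (2), the correction has finite variance when $r<1/2$. The failure therefore does not require a correction with infinite variance.

### 3.2 Hierarchical models for radon measurements

Tables 4 and 5 of Magnusson et al. (2019) contain eight approximations with Pareto diagnostic $\hat k>0.7$ for which the full total is reported. The table below gives each total minus the corresponding MCMC value.

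| Model | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Mean-field | | | +9 | +28 | +195 | +179 |
| Laplace | +18 | +68 | +156 | | | +73 |

All eight errors are optimistic, which is the direction that a loss of the leave-one-out factor would produce. These numbers do not isolate that mechanism, and one result in the same paper points the other way. In its Table 1, the mean-field estimate for the correlated 100-dimensional regression is 20 below MCMC. An error in the fitted variational mean, which (iv) excludes, could cause this, but the published output does not allow us to check.

## 4. Conclusions

In a well-specified regular model, the mean-field covariance error cancels in the asymptotic bias of the leave-one-out total. Importance correction disturbs this cancellation and increases the bias at every $S\ge2$. When the correction is widely dispersed, no explicit stabilization of the product ratio retains the leave-one-out factor, and model selection can be reversed. These results favour omitting the correction when the model is close to well specified and $q$ is well centred. Under general misspecification the bias (4) remains, and in high dimension its removal calls for a better proposal or a method that treats the two factors separately.

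## Appendix

### Proof of Proposition 1

Write $\theta=\hat\theta+Gh/\sqrt n$, $\delta_i(h)=\ell(y_i,\theta)-\ell(y_i,\hat\theta)$ and $\hat L=\sum_i\ell(y_i,\hat\theta)$. By (i), $|\delta_i(h)|\le a_i|h|$ with $a_i=\|G\|C(y_i)/\sqrt n$. The second moment condition gives $\sum_ia_i^2=O_P(1)$ and $\max_ia_i=o_P(1)$.

Condition (i) also gives uniform laws of large numbers for log likelihood differences, Hessians and products of gradients. With (ii), it follows that $\hat\theta\to\theta_0$, and that the score vanishes at $\hat\theta$ with probability tending to one. Taylor's formula yields, uniformly on bounded sets,

$$
\sum_i\delta_i(h)=-\tfrac12|h|^2+o_P(1),\qquad \sum_i\delta_i(h)\delta_i(h')=h^\top Bh'+o_P(1). \tag{5}
$$

**The exact total.** With probability tending to one, $-c_1|h|^2\le\sum_i\delta_i(h)\le-c_2|h|^2$ throughout $\Theta$, for some constants $c_1,c_2>0$. The lower bound follows from the Hessian bound. The upper bound follows from $H\succ0$ near $\theta_0$, and elsewhere from the unique maximum and the boundedness of $\Theta$.

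By (iii), the posterior density of $h$ is therefore bounded by a constant times $e^{-c_2|h|^2}$, and it converges locally uniformly to the standard normal density. Taking moments under the posterior, uniformly in $i$,

$$
\log p(y_i\mid y_{-i})-\ell(y_i,\hat\theta)=-\log\mathbb E_he^{-\delta_i}=\mathbb E_h\delta_i-\tfrac12\operatorname{Var}_h\delta_i+O(a_i^3).
$$

We have $\sum_ia_i^3=o_P(1)$ and $|\sum_i\delta_i(h)\delta_i(h')|\le|h||h'|\sum_ia_i^2$. Summing over $i$, dominated convergence and (5) give

$$
\mathrm{elpd}_{\rm loo}=\hat L-\tfrac12(d+\operatorname{tr}B)+o_P(1). \tag{6}
$$

**The estimator.** By (iv), we can generate $\theta_s$ from $z_s$ so that its local coordinate is $h_s+o_P(1)$ and $\log q(\theta_s)=\text{const}-|z_s|^2/2$. After removing a constant common to all draws, (5) and (iii) give $x=T+o_P(1)$.

Since $\tau>0$, the vector $T$ has a density. Thus $u$ is almost surely continuously differentiable near $T$. Let $\delta_i\in\mathbb R^S$ now denote the values of $\delta_i(\cdot)$ at the draws. Uniformly in $i$,

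$$
u(x-\delta_i)=u(x)-\nabla u(T)\,\delta_i+o_P(1)|\delta_i| .
$$

Insert this into $1+\sum_su_s(x-\delta_i)(e^{\delta_{is}}-1)$ and expand the logarithm. This gives

$$
\log\sum_su_s(x-\delta_i)e^{\delta_{is}}=u(x)^\top\delta_i+\delta_i^\top\big(\tfrac12V-\nabla u(T)\big)\delta_i+o_P(1)|\delta_i|^2 .
$$

Sum over $i$, apply (5), and subtract (6). The result is (3). For $\hat e_0$, make the same expansion for the raw rule at $0$, where $u_s=1/S$ and $\nabla u=V$. □

### Proof of Proposition 2

The main tool is Gaussian integration by parts applied to random normalized weights, a device familiar from spin glass theory (Talagrand, 2011). For a flattening rule, let $\eta_s=u_s(1-u_s)-\partial_su_s\ge0$, and put

$$
A_j=\sum_s\mathbb E[z_{sj}^2u_s],\qquad Y_j=\sum_s\mathbb E[z_{sj}^2u_s^2],\qquad N_j=\sum_s\mathbb E[z_{sj}^2\eta_s].
$$

Since $\partial T_s/\partial z_{sj}=\epsilon_jz_{sj}$, integration by parts gives

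$$
\mathbb E[z_{sj}^2u_s]=\mathbb Eu_s+\epsilon_j\,\mathbb E[z_{sj}^2\,\partial_su_s]. \tag{7}
$$

Summing over $s$, we get $A_j=1+\epsilon_j(A_j-Y_j-N_j)$, or equivalently

$$
1-\lambda_jA_j=\epsilon_j(Y_j+N_j). \tag{8}
$$

Given the other coordinates of $T$, the function $u_s^2$ is nondecreasing in $T_s$. Also $\mathbb ET_s=0$ by (v). Two nondecreasing functions of one variable have nonnegative covariance, so

$$
\sum_j\epsilon_jY_j=2\sum_s\mathbb E[T_su_s^2]\ge0. \tag{9}
$$

For the raw rule the inequality is strict, since $u_s$ is strictly increasing and $T_s$ is not constant.

Changing the sign of any one $z_{sj}$ leaves $T$ unchanged. Hence the terms of (3) with $s\ne t$, and those involving off-diagonal entries of $B$, have mean zero. They are integrable because $u$ is Lipschitz. It follows that

$$
\mathbb E\Delta(u)=\frac12\sum_j(1-\lambda_jA_j)+\sum_jB_{jj}\Big[\frac12-\frac{\lambda_j}2(A_j-Y_j)+\lambda_jN_j\Big]. \tag{10}
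$$

**Part (a).** For the raw rule $N_j=0$. Substituting (8) into (10) gives

$$
\mathbb E\Delta(u)=\tfrac12\sum_j(\epsilon_j+B_{jj})Y_j .
$$

By the same sign symmetry, this is the stated formula. It is positive by (9) and $B_{jj}\ge0$.

**Part (b).** The value of $\mathbb E\Delta_0$ follows from (4). Put $\Pi=d-\sum_j\lambda_jA_j$ and

$$
W=\sum_s\mathbb E\big[|h_s|^2(u_s-1/S)^2\big]=\sum_j\lambda_jY_j-\frac2S\sum_j\lambda_jA_j+\frac dS .
$$

Then $\sum_j\lambda_j(A_j-Y_j)=(1-1/S)d-(1-2/S)\Pi-W$. With $a=\frac12+\frac c2(1-2/S)$, equation (10) becomes

$$
\mathbb E\Delta(u)=\frac{cd}{2S}+a\Pi+\frac c2W+c\sum_j\lambda_jN_j .
$$

Using (8) for $\Pi$, we obtain

$$
\mathbb E\Delta(u)-\frac{cd}{2S}=\frac c2W+a\sum_j\epsilon_jY_j+\sum_j\big(a+(c-a)\lambda_j\big)N_j .
$$

Since $0<a\le c$, all three terms are nonnegative. If $W=0$, then $u_s=1/S$ almost surely. A Lipschitz function has zero gradient almost everywhere on a level set, and $T$ has a density. So in that case $\eta_s=S^{-1}(1-S^{-1})$ almost surely, and every $N_j$ is positive. The inequality is therefore strict.

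**Part (c).** Constants in this part depend only on $\Lambda$. Note that $\Lambda\ge1$, $|\epsilon_j|\le\Lambda$ and $\tau\le\Lambda\sqrt d$. We may assume that

$$
\log S\le\tau^2/(32\Lambda^2). \tag{11}
$$

Otherwise the claimed bound is negative for $C_\Lambda\ge3\Lambda$, and it follows from (b).

With $B=I$, (3) and sign symmetry give

$$
\mathbb E\Delta(u)=d-\sum_s\mathbb E\big[|h_s|^2(\tfrac12u_s^2+\partial_su_s)\big].
$$

Let $D=\sum_s\partial_su_s\in[0,1]$. The coefficients $\frac12u_s^2+\partial_su_s$ are nonnegative, and their sum is at most $\min(1,\frac12+D)$. Thus

$$
\mathbb E\Delta(u)\ge\frac d2-d\,\mathbb ED-\mathbb E\max_s(|h_s|^2-d)_+ . \tag{12}
$$

Let $g_s=\sum_j\epsilon_j^2z_{sj}^2$. Multiplying (7) by $\epsilon_j$ and summing over $j$ and $s$ gives $\sum_s\mathbb E[g_s\partial_su_s]=2\,\mathbb E\sum_su_sT_s$. Consequently,

$$
\mathbb ED\le\frac4{\tau^2}\,\mathbb E\max_sT_s+S\,\mathbb P(g_1<\tau^2/2).
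$$

We use Lemma 1 of Laurent and Massart (2000). For $w_j\ge0$ and $Z=\sum_jw_j(z_{1j}^2-1)$, it states that

$$
\mathbb P\big(Z\ge2\|w\|_2\sqrt t+2\|w\|_\infty t\big)\le e^{-t},\qquad \mathbb P\big(Z\le-2\|w\|_2\sqrt t\big)\le e^{-t}.
$$

Taking $w_j=\epsilon_j^2$ gives $\mathbb P(g_1<\tau^2/2)\le e^{-\tau^2/(16\Lambda^2)}$. By (11), $S$ times this probability is at most $e^{-\tau^2/(32\Lambda^2)}\le C/\tau$.

Next apply the lemma to $\lambda$, and to the positive and negative parts of $\epsilon$. A union bound over $s$, integration in $t$, and (11) give

$$
\mathbb E\max_sT_s\le C\tau\sqrt{\log S},\qquad \mathbb E\max_s(|h_s|^2-d)_+\le C\sqrt{d\log S}.
$$

Substituting into (12) and using $\sqrt d\le\Lambda d/\tau$ completes the proof. □

### Proof of Proposition 3

The real field with exponentiation is o-minimal (Wilkie, 1996). We use two consequences (van den Dries, 1998, Chapters 3 and 7).

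* **Uniform finiteness.** For a definable family of subsets of $\mathbb R$, there is an $N$ such that every member is a union of at most $N$ points and intervals.
* **Cell decomposition.** For a definable map on $\mathbb R^S$, there is a finite partition into definable cells such that the map is continuously differentiable on each open cell. On every other cell, some coordinate is a function of the preceding ones.

The next lemma is a probabilistic form of the tube estimates of tame geometry (see Yomdin and Comte, 2004). The parameter $\kappa$ is needed only for Proposition 4.

**Lemma 5.** *Let $u$ be explicit. There is a constant $C$, depending only on $u$ and $S$, such that the following holds for all $K,\kappa>0$ and all i.i.d. $x_1,\dots,x_S$ with concentration function $Q$. With probability at least $1-CQ(K)$, each of the $2S$ functions $F=u_s$ and $F=u_s/(\kappa+u_s)$ satisfies*

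$$
|F(x-v)-F(x)|\le\frac{\|v\|_\infty}{SK}\qquad\text{for all }v\in[0,K]^S .
$$

*Proof.* Take a cell decomposition for $u$, and let $Z_0$ be the union of the cells that are not open. For each such cell there is a coordinate $t$ such that every line in direction $t$ meets the cell at most once. Conditioning on the other coordinates gives $\mathbb P(x\in Z_0)\le CQ(K)$.

On the open complement of $Z_0$, each $F$ is continuously differentiable with values in $[0,1]$. Define

$$
Z_{F,t}=\{w\notin Z_0:\ |\partial_tF(w)|>1/(S^2K)\}.
$$

By uniform finiteness, a line in direction $t$ meets this set in at most $N$ points and intervals, where $N$ does not depend on the line, $K$ or $\kappa$. On each interval $\partial_tF$ has constant sign, so the interval has length at most $S^2K$. Hence $\mathbb P(x\in Z_{F,t})\le NS^2Q(K)$.

Let $Z^{(0)}$ be the union of $Z_0$ and all the sets $Z_{F,t}$. Enlarge it one coordinate at a time:

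$$
Z^{(t)}=Z^{(t-1)}+[0,K]\,\mathbf e_t,\qquad t=1,\dots,S,
$$

where $\mathbf e_t$ is the $t$th unit vector. These sets again form definable families in $(K,\kappa)$. On a line in direction $t$, the set $Z^{(t-1)}$ therefore has a bounded number of components. The enlargement adds at most an interval of length $K$ to each, so

$$
\mathbb P(x\in Z^{(t)})\le\mathbb P(x\in Z^{(t-1)})+CQ(K).
$$

It follows that $\mathbb P(x\in Z^{(S)})\le CQ(K)$, with a larger $C$.

If $x\notin Z^{(S)}$, the whole box $x-[0,K]^S$ avoids $Z^{(0)}$. All partial derivatives of every $F$ are then bounded by $1/(S^2K)$ on the box. Integrating from $x$ to $x-v$ proves the lemma. □

To prove the proposition, take $v_s=\ell_{is}-\min_t\ell_{it}\in[0,\omega_i]$. Then $u(x-\ell_i)=u(x-v)$, and summing the bound of Lemma 5 over $s$ gives the first claim.

After division by $\min_te^{\ell_{it}}$, both mixtures are averages of the numbers $e^{v_s}\in[1,e^{\omega_i}]$. They differ by at most $\frac12\|u(x-\ell_i)-u(x)\|_1(e^{\omega_i}-1)$. The logarithm is 1-Lipschitz on $[1,\infty)$, which gives the second claim. □

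### Proof of Proposition 4

By a singular value decomposition of the column-scaled design, we can write $X(\theta_s-\hat\theta)=f_s:=Uh_s$. Here $U$ is $n\times d$ with orthonormal columns, and $h_s$ is as in (2) and independent of $y$. Let $P=UU^\top$ be the hat matrix, $e=(I-P)y$ the residual vector, and $\xi=U^\top y\sim N(0,I_d)$.

Up to additive constants, $x_s=T_s$ and $\ell_{is}=-\frac12(e_i-f_{is})^2$. Since $e$ is orthogonal to $f_s$,

$$
\sum_i\ell_{is}-L_0=\tfrac12\big(|\xi|^2-|h_s|^2\big)=O_P(\sqrt d). \tag{13}
$$

The variances $v_i=\operatorname{Var}f_{is}$ satisfy $v_i\le\Lambda$ and $\sum_iv_i=d$.

**Lemma 6.** *For each fixed $k\ge2$, $\sum_i\omega_i^k=O_P(d)$. Moreover, for each $\nu>0$ there is $c>0$ such that, with probability at least $1-\nu-o(1)$,*

$$
\min_{s\ne t}\ \sum_ie^{-\omega_i}(\ell_{is}-\ell_{it})^2\ge cd . \tag{14}
$$

*Proof.* Fix $s\ne t$. We have $\ell_{is}-\ell_{it}=\alpha_i\zeta_i$, where $\alpha=f_s-f_t$ and $\zeta=e-(f_s+f_t)/2$. These are independent centred Gaussian vectors with

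$$
\operatorname{Var}\alpha_i=2v_i,\qquad\operatorname{Var}\zeta_i\ge\gamma,\qquad\|\operatorname{Cov}\zeta\|\le1+\Lambda/2 .
$$

Summing over pairs gives $\mathbb E\omega_i^k\le Cv_i^{k/2}\le C'v_i$, which proves the first claim.

Given $\alpha$, the sum $\sum_i\alpha_i^2\zeta_i^2$ has mean at least $\gamma|\alpha|^2=2\gamma d+O_P(\sqrt d)$. Its conditional variance is at most $2\|\operatorname{Cov}\zeta\|^2\sum_i\alpha_i^4=O_P(d)$. So the sum exceeds $\gamma d$ with probability tending to one. For every $b>0$,

$$
\sum_ie^{-\omega_i}\alpha_i^2\zeta_i^2\ge e^{-b}\Big(\sum_i\alpha_i^2\zeta_i^2-\frac1b\sum_i\omega_i^3\Big).
$$

Choose $b$ so that $\sum_i\omega_i^3\le b\gamma d/2$ with probability at least $1-\nu$. Then (14) holds with $c=\gamma e^{-b}/2$. □

We also need a lower bound on a Jensen gap. For a probability vector $w$ and a vector $l$ with range $\omega$, put $\Gamma(w,l)=\log\sum_sw_se^{l_s}-w^\top l$. Taylor's formula gives

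$$
\Gamma(w,l)=\int_0^1(1-\beta)\operatorname{Var}_{w^\beta}(l)\,d\beta,\qquad w_s^\beta\propto w_se^{\beta l_s}.
$$

Since $w_s^\beta\ge e^{-\omega}w_s$, we have $\operatorname{Var}_{w^\beta}(l)\ge e^{-\omega}\operatorname{Var}_w(l)$. Therefore

$$
\Gamma(w,l)\ge\tfrac12e^{-\omega}\sum_{s<t}w_sw_t(l_s-l_t)^2 . \tag{15}
$$

**Part (a).** The leave-one-out predictive distribution is normal with variance $1/(1-P_{ii})$, and its residual is $e_i/(1-P_{ii})$. Hence

$$
\mathrm{elpd}_{\rm loo}-L_0=\frac12\sum_i\log(1-P_{ii})+\frac12|\xi|^2-\frac12\sum_i\frac{P_{ii}e_i^2}{1-P_{ii}} .
$$

The first sum is at most $-d$. The last sum has mean $d$ and variance at most $2d/\gamma^2$. Thus

$$
\mathrm{elpd}_{\rm loo}-L_0\le-d/2+O_P(\sqrt d). \tag{16}
$$

For the uncorrected estimator, let $w$ be uniform. Then $\hat e_0=\sum_i[w^\top\ell_i-\Gamma(w,-\ell_i)]$. On the event (14), equations (13) and (15) give $\hat e_0-L_0\le-cd/(2S^2)+O_P(\sqrt d)$. Since $\nu$ is arbitrary, (a) follows.

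**Parts (b) and (c).** By Lyapunov's central limit theorem, the variables

$$
\frac{|\xi|^2-d}{\sqrt{2d}},\qquad\frac{|z_s|^2-d}{\sqrt{2d}},\qquad\frac{\sqrt2\,T_s}{\tau}\qquad(s=1,\dots,S) \tag{17}
$$

converge jointly to independent standard normal variables. Independence of the limits uses $\operatorname{Cov}(|z_s|^2,T_s)=\sum_j\epsilon_j=0$.

Take $K=d^{3/8}$ and $\kappa=d^{-1/4}$. The variable $T_1/\sqrt d$ has a continuous limit law, so $Q(K)\to0$. Lemma 6 with $k=16$ gives $\max_i\omega_i=O_P(d^{1/16})$, and so $\max_i\omega_i/K=o_P(\kappa)$. With probability tending to one, Lemma 5 therefore applies to every observation. We work on that event and on (14).

Write $u=u(x)$ and $u^i=u(x-\ell_i)$. By (13),

$$
\hat e(u)-L_0=\frac12\Big(|\xi|^2-\sum_su_s|h_s|^2\Big)+\sum_i(u^i-u)^\top\ell_i+\sum_i\Gamma(u^i,\ell_i). \tag{18}
$$

The first term is $O_P(\sqrt d)$. We distinguish two cases.

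*Case 1: $\max_su_s\le1-\kappa$.* Let $s$ and $t$ index the two largest weights, so that $u_s\ge1/S$ and $u_t\ge\kappa/S$. We have $\max_i\|u^i-u\|_1=o_P(\kappa)$. So with probability tending to one, $u_s^iu_t^i\ge\kappa/(4S^2)$ for all $i$. By (14) and (15), the last term of (18) is at least $cd^{3/4}/(8S^2)$.

The entries of $u^i-u$ sum to zero, so the middle term is at most $\sum_i\omega_i^2/K=O_P(d^{5/8})$ in absolute value. Hence $\hat e(u)>L_0$ in this case, outside an event of probability $o(1)$.

*Case 2: $u_{s^*}>1-\kappa$ for some $s^*$.* For $s\ne s^*$, the function $F=u_s/(\kappa+u_s)$ is below $1/2$ at $x$. By Lemma 5, it is below $3/4$ at every $x-\ell_i$, with probability tending to one. The inverse map $F\mapsto\kappa F/(1-F)$ is $16\kappa$-Lipschitz on $[0,3/4]$. Thus $|u_s^i-u_s|\le16\kappa\omega_i/(SK)$, and

$$
\Big|\sum_i(u^i-u)^\top\ell_i\Big|=\Big|\sum_i\sum_{s\ne s^*}(u_s^i-u_s)(\ell_{is}-\ell_{is^*})\Big|\le\frac{16\kappa}K\sum_i\omega_i^2=O_P(d^{3/8}).
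$$

Also $\sum_su_s|h_s|^2=|h_{s^*}|^2+O_P(\kappa\sqrt d)$ and $\Gamma\ge0$. Equation (18) then gives

$$
\hat e(u)-L_0\ge\tfrac12\big(|\xi|^2-|h_{s^*}|^2\big)-o_P(\sqrt d). \tag{19}
$$

Since $\nu$ is arbitrary, the two cases show that $\hat e(u)-L_0\ge-O_P(\sqrt d)$. With (16), this proves (b).

Now let the rule be ordered, and let $\sigma$ be the almost surely unique index of the largest $T_s$. In Case 2 we have $s^*=\sigma$ once $\kappa<1/2$. Since $|h_s|^2=|z_s|^2-2T_s$, the limit (17) gives

$$
\frac{|\xi|^2-|h_\sigma|^2}{\sqrt d}\ \Rightarrow\ 2Z+\sqrt2\,\rho M_S,
$$

where $Z$ is standard normal and independent of $M_S$. This limit has a continuous law and is positive with probability $\mathbb E\,\Phi(\rho M_S/\sqrt2)$. Combining Case 1 with (19),

$$
\liminf\ \mathbb P\big(\hat e(u)>L_0\big)\ge\mathbb E\,\Phi\big(\rho M_S/\sqrt2\big)-\nu .
$$

Letting $\nu\to0$ proves (c). □
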